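# ESTIMATION OF PARTIALLY ORDERED DISTRIBUTION FUNCTIONS UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ independent observations take values in a known bounded interval, and that their distribution functions increase in the sense of second order stochastic dominance along a known partial order, ties being allowed. No smoothness is assumed. For every such order, the minimax risk under average integrated squared error is shown to equal an explicit combinatorial index, up to powers of $\log n$. The constrained least squares estimator, which needs no tuning, is minimax within a factor of order $(\log n)^8$, and it satisfies an oracle inequality when the constraint fails. On a $d$-dimensional grid with one observation per point, the minimax risk is $n^{-2/(2d+1)}$ up to logarithms. For $d\ge2$ this is polynomially larger than the risk under first order dominance. For every order, the second order risk is at most the $4/5$ power of the first order risk, up to logarithms, and the exponent $4/5$ is best possible. Earlier estimators, which constrain the integrated distribution functions and then differentiate, are shown to miss the minimax risk by a power of $n$ for an even number of totally ordered samples of equal size.

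*Key words and phrases:* Increasing concave order, isotonic distributional regression, least squares, minimax risk, partial order.

## 1. Introduction

First order stochastic dominance forbids two distribution functions to cross, and so it excludes many comparisons in which one return is safer than another. Second order stochastic dominance (SSD) admits them. For a distribution function $F$ on $[0,1]$ put $H_F(y)=\int_0^yF(u)\,du$, and write $F<_{SSD}G$ when

$$H_F(y)\ge H_G(y)\quad\text{for all }y. \tag{1.1}$$

This says that every increasing concave utility has an expectation under $G$ at least as large as under $F$. Knowledge of this kind often concerns many distributions, not all of them comparable. The return on a loan, for example, may improve in the sense of (1.1) with each of several credit scores. Two questions then arise. How much accuracy does the constraint provide, and which estimator obtains it?

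Under first order dominance, isotonic regression can be applied at each threshold $y$ separately. El Barmi and Mukerjee (2005) did this for $k$ samples, Mösching and Dümbgen (2020) for a real covariate, and Henzi, Ziegel and Gneiting (2021) for partial orders. Risk bounds can then be drawn from the theory of mean regression. See Madrid Padilla, Madrid Padilla and Chatterjee (2025) and, for isotonic regression on grids, Chatterjee, Guntuboyina and Sen (2018) and Han, Wang, Chatterjee and Samworth (2019).

The constraint (1.1) links the thresholds, and that reduction is lost. Rojo and El Barmi (2003) treated one and two samples by enforcing (1.1) on the integrated empirical distribution functions and differentiating the result. In the one-sample problem they proved an improvement in the estimation of $H_F$, and their simulations suggested an improvement for $F$ as well. El Barmi and Marchev (2009) gave an isotonic version, which Henzi (2023) extended to a totally ordered covariate. For a continuous covariate, under Lipschitz and tail conditions, Henzi obtained a uniform error of order $n^{-1/6}$ up to logarithms. He remarked that a direct consistency proof for least squares seemed intractable. I know of no earlier risk bound under (1.1) for an order that is not total.

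This paper answers both questions, up to logarithmic factors, for every finite partial order, with bounded observations and average integrated squared error. Section 2 defines an index of the order and shows that it governs both the minimax risk and the risk of least squares. Section 3 compares second order with first order dominance. Section 4 evaluates the index on grids and examines the earlier estimators. Section 5 covers computation and vectors of returns. The proofs are collected in an appendix.

## 2. The General Problem

Let $P$ be a set of $n$ indices with a reflexive and transitive relation $\preceq$. Let $X_t$, $t\in P$, be independent with distribution functions $F_t$ on $[0,1]$. The model is

$$\mathcal S=\{F=(F_t)_{t\in P}:\ F_t<_{SSD}F_s\text{ whenever }t\preceq s\}.$$

If $t\preceq s\preceq t$ then $F_t=F_s$, so samples of arbitrary sizes are represented by ties. The loss is

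$$\|\tilde F-F\|^2=\frac1n\sum_{t\in P}\int_0^1(\tilde F_t(y)-F_t(y))^2dy, \tag{2.1}$$

and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. This loss is the average excess of the continuous ranked probability score. It also bounds the average squared error of the expected utility, for all utilities with Lipschitz constant one. The minimax risk over all estimators is

$$R_2=\inf_{\tilde F}\sup_{F\in\mathcal S}E\|\tilde F-F\|^2 .$$

Put $\mathbb F_t(y)=I_{\{X_t\le y\}}$. The set $\mathcal S$ is closed and convex. For a nonempty closed convex $\mathcal C\subset\mathcal S$, usually $\mathcal S$ itself, the least squares estimator is

$$\hat F=\mathop{\rm argmin}_{G\in\mathcal C}\|\mathbb F-G\|. \tag{2.2}$$

It is also the projection onto $\mathcal C$ of the empirical distribution functions of the tied samples. When $F\in\mathcal C$, its loss is therefore never larger than theirs.

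Call $\varphi:P\to\mathbb R$ isotonic if $t\preceq s$ implies $\varphi(t)\le\varphi(s)$, and put

$$B_\varphi(t)=\{s\succeq t:\ \varphi(s)=\varphi(t)\}.$$

For positive integers $J$ and $N$ define

$$w(J,N)=\max_\varphi\ \#\{t:\ |B_\varphi(t)|\le N\},$$

where the maximum is over isotonic $\varphi:P\to\{1,\ldots,J\}$. Thus $P$ is cut into $J$ layers, and a point is counted if at most $N$ points of its own layer lie at or above it. Without ties, $w(J,1)$ is essentially the largest size of a union of $J$ antichains, the quantity studied by Greene and Kleitman (1976). The index of the order is

$$\Theta=\max_{J,N\ge1}\frac{w(J,N)}{n\,\kappa(J,N)},\qquad \kappa(J,N)=\max\{J,\ N,\ (JN)^{2/3}\}. \tag{2.3}$$

Clearly $\Theta\le1$, and the choice $J=1$, $N=n$ gives $\Theta\ge1/n$.

Throughout, $L=\log(en)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on the order.

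**Theorem 2.1.** *For every $(P,\preceq)$ and all distribution functions $F_t$ on $[0,1]$, whether or not $F\in\mathcal S$, the estimator* (2.2) *satisfies*

$$E\|\hat F-F\|^2\le 9\inf_{G\in\mathcal C}\|G-F\|^2+C\,\Theta L^7 .$$

**Theorem 2.2.** *For every $(P,\preceq)$, with $\mathcal C=\mathcal S$,*

$$c\,\Theta/L\ \le\ R_2\ \le\ \sup_{F\in\mathcal S}E\|\hat F-F\|^2\ \le\ C\,\Theta L^7 .$$

The form of $\kappa$ has a simple explanation. Add to $F_t$ an oscillation of height $\varepsilon$ and period $1/K$. Apart from constants, the result is still a distribution function if $\varepsilon\le1/K$. The change in $H_{F_t}$ fits between consecutive layers if $\varepsilon/K\le1/J$. A single period cannot be detected from $N$ observations if $N\varepsilon^2K\le1$. The largest $\varepsilon^2$ allowed by these three conditions, over $K\ge1$, is of order $1/\kappa(J,N)$. The theorems say that, up to logarithms, there is no other source of difficulty.

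The upper bound uses the known fact that (1.1) is equivalent to an ordering of integrated quantile functions (Ogryczak and Ruszczyński (2002)). The main step is to move the error of least squares to the quantile scale, where the noise does not depend on $F$, at a cost of half the loss. A concavity argument then removes the remaining dependence on the target distributions. What is left is a penalized supremum of the type used by Liang, Rakhlin and Sridharan (2015). It is bounded by chaining with brackets, as in Ossiander (1987). The brackets come from a greedy scan of $P$, in the spirit of Kleitman and Winston (1982). The lower bound adapts the method of Assouad (1983) to overlapping perturbations.

## 3. Comparison with First Order Dominance

Let $R_1$ be the minimax risk for the loss (2.1) over the smaller model in which $F_t(y)\ge F_s(y)$ for all $y$ whenever $t\preceq s$. The next result limits what is lost by assuming only (1.1).

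**Theorem 3.1.** *For every $(P,\preceq)$,*

$$R_1\le R_2\le C\,L^8R_1^{4/5}.$$

*The exponent $4/5$ cannot be replaced by a larger one, whatever power of $L$ is allowed.*

Hence, along any sequence of designs on which first order dominance permits a polynomial rate of convergence, second order dominance permits one too. The extreme case is the square grid.

## 4. The $k$ Sample Problem and the Case of Several Covariates

Suppose that $m$ observations are taken at each point of the grid $\{1,\ldots,\ell\}^d$, ordered coordinatewise, so that $n=m\ell^d$. The case $d=1$ is the problem of $k=\ell$ totally ordered samples.

**Theorem 4.1.** *On this grid, up to factors depending only on $d$,*

$$\Theta\asymp\min\{\,n^{-2/(2d+1)},\ (m\ell)^{-2/3},\ m^{-1}\}.$$

*Up to powers of $L$, this is therefore both the minimax risk and the maximum risk of least squares over $\mathcal S$.*

The empirical distribution functions have maximum risk of order $1/m$. Up to logarithms, the constraint improves this order precisely when $m\ll\ell^2$. For $m=1$ and $d\ge2$ the risk is $n^{-1/(d+1/2)}$, against $n^{-1/d}$ under first order dominance, again up to logarithms. In this sense the weaker assumption costs half a dimension.

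The index can also be bounded without a product structure. If $P$ is a union of $W$ chains, each chain contributes at most $N$ points in each layer to $w(J,N)$. So $w(J,N)\le\min(n,WJN)$, and $\Theta\le(W/n)^{2/3}$.

Consider now the earlier estimators for $k$ totally ordered samples. For $k=2$, Rojo and El Barmi (2003, equation (3.2)) estimate the dominated distribution by the derivative of the larger of the two integrated empirical distribution functions. Henzi (2023) applies antitonic regression to the integrated empirical distribution functions at each $y$, takes greatest convex minorants in $y$, and differentiates. For $k=2$ this is the estimator of El Barmi and Marchev (2009) with weights proportional to the sample sizes.

**Theorem 4.2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. For every even number $k$ of totally ordered samples of size $m$, with $n=km\ge n_0$, Henzi's estimator has maximum risk over $\mathcal S$ at least $cn^{-1/2}$. For $k=2$ the same is true of the estimator of Rojo and El Barmi.*

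In this setting least squares has risk at most $Cn^{-2/3}L^7$, and for $k=2$ even the empirical distribution functions have risk at most $1/(2n)$. An improvement in estimating $H_F$ therefore need not survive differentiation. The example in the proof has equality in (1.1) on an interval, so it does not contradict the theorems of Rojo and El Barmi that assume strict inequality.

## 5. Extensions and Generalizations

A finite computation attains the bound of Theorem 2.2. Let $\mathcal C$ consist of the members of $\mathcal S$ supported on $\{0,1/n,\ldots,1\}$. Then (2.2) is a convex quadratic program in $n^2$ variables. Given $F\in\mathcal S$, replace each $F_t$ by its average on each interval $[j/n,(j+1)/n)$. This interpolates $H_{F_t}$ linearly, and so produces a member of $\mathcal C$ at squared distance at most $1/n\le\Theta$ from $F$. Theorem 2.1 then gives the risk bound $C\Theta L^7$.

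The increasing convex order is covered by replacing $X_t$ with $1-X_t$ and reversing $\preceq$.

Vectors of returns can be handled with no dependence on the number of assets. Let $X_t\in[0,1]^p$. For a vector $a$ of nonnegative portfolio weights with sum one, let $F^a_t$ be the distribution function of $a\cdot X_t$, and put $\mathbb F^a_t(y)=I_{\{a\cdot X_t\le y\}}$. Fix any probability measure $\mu$ on the portfolios.

**Theorem 5.1.** *Suppose that the $X_t$ are independent and that $F^a\in\mathcal S$ for every portfolio $a$. Let $\hat F$ minimize $\int\|\mathbb F^a-G^a\|^2\mu(da)$ over all families $G$ of laws on $[0,1]^p$ with this property. Then, for every $p$,*

$$E\int\|\hat F^a-F^a\|^2\mu(da)\le C\,\Theta L^7 .$$

The powers of $L$ have not been optimized. The results concern the average loss (2.1) and give no bound at a fixed $t$ or $y$. Unbounded and censored observations are not treated.

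## Appendix

For a distribution function $F$ on $[0,1]$ put $F^{-1}(p)=\int_0^1I_{\{F(y)<p\}}dy$ and

$$Q_F(p)=\int_0^pF^{-1}(u)\,du=\int_0^1(p-F(y))_+dy=\max_{0\le y\le1}\{py-H_F(y)\}. \tag{A.1}$$

The function $Q_F$ is convex, and it and its slopes take values in $[0,1]$. By the last expression, $t\mapsto Q_{F_t}(p)$ is isotonic when $F\in\mathcal S$.

Write $X_t=F_t^{-1}(U_t)$ with $U_t$ independent and uniform on $(0,1)$. For a family $\Delta=(\Delta_t)$ of functions on $[0,1]$ put

$$\nu(\Delta)=\frac1n\sum_t\Big\{\Delta_t(U_t)-\int_0^1\Delta_t(p)\,dp\Big\}.$$

Let $\bar n$ be the power of two in $[n,2n)$. Four lemmas precede the proof of Theorem 2.1.

**Lemma A.1.** *For every family $G$ of distribution functions on $[0,1]$,*

$$\langle\mathbb F-F,G-F\rangle\le\nu(Q_G-Q_F)+\tfrac12\|G-F\|^2 .$$

**Proof.** Fix $t$ and $y$, and write $U=U_t$, $f=F_t(y)$ and $g=G_t(y)$. Then $\mathbb F_t(y)=1-I_{\{f<U\}}$. By convexity,

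$$-I_{\{f<U\}}(g-f)\le(U-g)_+-(U-f)_+ .$$

Also

$$(1-f)(g-f)=-\tfrac12(1-g)^2+\tfrac12(1-f)^2+\tfrac12(g-f)^2 .$$

Add the two displays and note that $\frac12(1-g)^2=\int_0^1(p-g)_+dp$. Integration in $y$, followed by averaging over $t$, gives the result by (A.1). ∎

**Lemma A.2.** *To each isotonic $\varphi:P\to\{1,\ldots,J\}$ one can assign isotonic functions $\psi_N:P\to\{1,\ldots,J\}$, $N=\bar n,\bar n/2,\ldots,1$, with the following properties.*

(i) *$\psi_N=\varphi$ outside $A_N=\{t:|B_{\psi_N}(t)|\le N\}$, and $|A_N|\le w(J,N)$.*

(ii) *As $\varphi$ varies, the logarithm of the number of sequences $(\psi_{\bar n},\ldots,\psi_N)$ is at most*

$$\log(nJ+1)\sum_{N\le N'<\bar n}w(J,2N')/N',$$

*where the sum is over powers of two.*

**Proof.** Start with $\psi_{\bar n}=1$, for which $A_{\bar n}=P$. Given $\psi_{2N}\le\varphi$, set $\psi=\psi_{2N}$ and scan the points $t$ in decreasing order of $\varphi(t)$. If

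$$\#\{s\succeq t:\ \psi(s)<\varphi(t)\}>N, \tag{A.2}$$

replace $\psi(s)$ by $\max(\psi(s),\varphi(t))$ for all $s\succeq t$. This operation keeps $\psi$ isotonic and keeps $\psi\le\varphi$. Let $\psi_N$ be the result of the scan.

The counts in (A.2) never increase, so at the end all are at most $N$. If $\psi_N(t)<\varphi(t)$, every point of $B_{\psi_N}(t)$ is counted, and hence $t\in A_N$. The bound on $|A_N|$ holds by the definition of $w$. This proves (i).

A point altered during the scan has $\psi_{2N}<\varphi$ there, so it lies in $A_{2N}$. It is altered only once in that scan, because later operations use no larger a value of $\varphi(t)$. Each operation alters more than $N$ points, so there are at most $w(J,2N)/N$ operations. Each is specified by one of $nJ$ pairs $(t,\varphi(t))$, and (ii) follows. ∎

Let $\mathcal D$ be the set of vectors $f-f'$ with $f,f':P\to[0,2]$ isotonic. It is compact, convex and symmetric.

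**Lemma A.3.** *Let $1/b$ be a power of two with $1\le1/b\le n$. Let $\Lambda_t\in[0,1]$ be independent with $E\Lambda_t\le b$, and put $\xi_t=\Lambda_t-E\Lambda_t$. Then*

$$E\max\Big\{\sum_t\xi_tr_t-\frac1b\sum_tr_t^2:\ r\in\mathcal D,\ r_t\le b^2\text{ for all }t\Big\}\le C\,nb\,\Theta L^4 .$$

**Proof.** Let $J$ and $N$ range over the powers of two with $1\le J\le\bar n$ and $1/b\le N\le\bar n$. For each pair put $M=n\Theta\,\kappa(J,N)$. Then $M\ge N$ and $w(3J,2N)\le4M$, and $M/N$ is nonincreasing in $N$.

*Step 1: slicing by height.* For $r=f-f'\in\mathcal D$ put

$$\rho^J=J^{-1}(\lfloor Jf\rfloor-\lfloor Jf'\rfloor-1)_+,\qquad g^J=\rho^J-\rho^{J/2}.$$

Here $\rho^{1/2}=0$, $\rho^J$ is nondecreasing in $J$, and $r_+-2/J\le\rho^J\le r_+$. It follows that $0\le g^J\le4/J$, that $g^J_t=0$ unless $r_t\ge1/J$, and that

$$0\le r_+-\sum_Jg^J\le2/n. \tag{A.3}$$

Since $\lfloor Jf/2\rfloor=\lfloor\lfloor Jf\rfloor/2\rfloor$, the value $g^J_t$ is determined by the values at $t$ of $\varphi=1+\lfloor Jf\rfloor$ and $\varphi'=1+\lfloor Jf'\rfloor$. These are isotonic maps into $\{1,\ldots,3J\}$.

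*Step 2: cutting each slice into pieces.* Apply Lemma A.2 to $\varphi$ and $\varphi'$, obtaining sets $A_N$ and $A'_N$. Call the two sequences of approximations, down to index $N$, the $N$-history. The number of $N$-histories is at most $\exp(C_0L^2M/N)$ for an absolute constant $C_0$. Put

$$V_N=\bigcap_{N'\ge N}(A_{N'}\cup A'_{N'}),$$

so that $V_{\bar n}=P$.

Split $g^J$ into *regular pieces*, which are its restrictions to $V_{2N}\setminus V_N$ for $1/b\le N<\bar n$, and a *final piece*, which is its restriction to $V_N$ for $N=1/b$. By Lemma A.2(i), the $N$-history determines the regular piece with index $N$. It also determines $V_N$. The sets $V_{2N}$ and $V_N$ have at most $8M$ points, so each piece has at most $8M$ nonzero entries.

*Step 3: a good event.* Let $g$ be a fixed vector with $0\le g\le4/J$ and with $a$ nonzero entries, and let $V$ be a fixed set. Each of the following inequalities fails with probability at most $e^{-x}$:

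$$\sum_t\xi_tg_t\le\frac4J\big(\sqrt{2abx}+x\big),\qquad-\sum_t\xi_tg_t\le\frac4J\sqrt{2abx},\qquad\sum_{t\in V}\Lambda_t\le2b|V|+x. \tag{A.4}$$

The first is Bernstein's inequality, since $E\Lambda_t^2\le b$. The other two are Chernoff bounds, based respectively on $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and on $e^u\le1+2u$ for $0\le u\le1$.

Take $x=C_1L^2M/N$ with $C_1$ a large absolute constant. There are at most $CL^2$ pairs $(J,N)$, and $M/N\ge1$. So, outside an event of probability at most $n^{-2}$, (A.4) holds for all regular pieces and all sets $V_{1/b}$ arising from members of $\mathcal D$. Work outside this event.

*Step 4: summation.* Let $r\in\mathcal D$ with $r\le b^2$. Write $r=r_+-(-r)_+$ and decompose both parts as above. Assign the charge $3a/(4bJ^2)$ to a piece of $g^J$ with $a$ nonzero entries. For each $J$ the pieces have disjoint supports, and $\sum_{J:\,1/J\le|r_t|}J^{-2}\le\frac43r_t^2$. The charges therefore total at most $b^{-1}\sum_tr_t^2$. The claim is that each piece contributes to $\sum_t\xi_tr_t$ at most its charge plus $CL^2nb\Theta$.

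For a regular piece, maximization over $0\le a\le8M$ gives

$$\frac4J\sqrt{2abx}-\frac{3a}{4bJ^2}\le C\min\Big\{b^2x,\frac{\sqrt{bMx}}J\Big\}\le CL^2bM\min\Big\{\frac bN,\frac1{J\sqrt{bN}}\Big\}.$$

The last minimum is at most $1/N$ because $b\le1$, and at most $1/J$ because $bN\ge1$. It is also at most the geometric mean of its two terms with weights $1/3$ and $2/3$, which equals $(JN)^{-2/3}$. So it is at most $1/\kappa(J,N)$, and the right side is at most $CL^2nb\Theta$. By the second inequality in (A.4), this settles the regular pieces of $(-r)_+$.

For $r_+$ only the slices with $J\ge b^{-2}$ are nonzero. Together with $N\ge1/b$, this gives $\kappa(J,N)\le bJN$, and hence $x/J\le CL^2nb\Theta$. By the first inequality in (A.4), this settles the regular pieces of $r_+$. The final piece of $r_+$, for which $N=1/b$, contributes at most

$$\frac4J\sum_{t\in V_N}\Lambda_t\le\frac4J\Big(\frac{16M}N+x\Big)\le CL^2nb\Theta .$$

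The final piece of $(-r)_+$ contributes at most $4ab/J$, since $-\xi_t\le b$. This exceeds its charge only if $J>3/(16b^2)$. In that case $\kappa(J,1/b)\le6J$, so that $4ab/J\le32Mb/J\le Cnb\Theta$. The claim is proved.

There are at most $CL^2$ pieces. The remainders in (A.3) add at most $(2/n)\sum_t|\xi_t|$, whose mean is at most $4b$. On the exceptional event the maximum is at most $2n$, which adds at most $2/n\le2b$ to its mean. Since $n\Theta\ge1$, the lemma follows. ∎

**Lemma A.4.** *For every $F^*\in\mathcal S$, the variable*

$$Z=\sup_{G\in\mathcal S}\Big\{\nu(Q_G-Q_{F^*})-\tfrac1{16}\|G-F^*\|^2\Big\}$$

*satisfies $EZ\le C\Theta L^7$.*

**Proof.** Put $\Delta_t=Q_{G_t}-Q_{F_t^*}$. For a dyadic interval $T=[u,v]\subset[0,1]$ of length $b\ge1/n$, let $\Lambda_T$ be the tent function of height one on $T$, and put

$$r_{T,t}=\Delta_t\Big(\frac{u+v}2\Big)-\frac{\Delta_t(u)+\Delta_t(v)}2,\qquad c_{T,t}=\frac{Q_{F_t^*}(u)+Q_{F_t^*}(v)}2-Q_{F_t^*}\Big(\frac{u+v}2\Big).$$

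The $1/b$ intervals of length $b$ form a *level*. Add one further level with $b=1$, consisting of $T=[0,1]$ with $\Lambda_T(p)=p$, $r_{T,t}=\Delta_t(1)$ and $c_{T,t}=1$. The number $q$ of levels is at most $CL$.

The sum of $r_{T,t}\Lambda_T$ over all levels is the linear interpolant of $\Delta_t$ on a grid of mesh less than $1/n$. Since $|\Delta_t'|\le1$,

$$n\,\nu(\Delta)\le2+\sum_T\sum_t\xi_{T,t}r_{T,t},\qquad\xi_{T,t}=\Lambda_T(U_t)-b/2. \tag{A.5}$$

By (A.1), each vector $r_T=(r_{T,t})_t$ lies in $\mathcal D$. Convexity of $Q_{G_t}$ gives $r_{T,t}\le c_{T,t}$. For the tent functions,

$$0\le c_{T,t}\le\frac b4\{(F_t^*)^{-1}(v)-(F_t^*)^{-1}(u)\}.$$

Hence, within every level,

$$\sum_Tc_{T,t}\le b\quad\text{for all }t. \tag{A.6}$$

Next the coefficients are bounded in terms of the loss. Fix a level and $t$. Let $I_y$ be the interval between $F_t^*(y)$ and $G_t(y)$, let $a_T(y)$ be the length of $T\cap I_y$, and put

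$$k_T(y)=\frac b{b+{\rm dist}(F_t^*(y),T)},\qquad\omega_{T,t}=\int_0^1k_T(y)\,dy .$$

The weights $\omega_{T,t}$ do not depend on $G$, and a harmonic sum gives

$$\sum_T\omega_{T,t}\le CL. \tag{A.7}$$

Now $a_T\le b$ and $\sum_Ta_T(y)=|I_y|$, while ${\rm dist}(F_t^*(y),T)\le|I_y|$ whenever $a_T(y)>0$. Thus $\sum_Ta_T(y)^2/k_T(y)\le2|I_y|^2$. Also $|r_{T,t}|\le\int_T|\Delta_t'|\le\int_0^1a_T(y)\,dy$. The Cauchy–Schwarz inequality therefore yields

$$\sum_T\frac{r_{T,t}^2}{\omega_{T,t}}\le2\int_0^1(G_t-F_t^*)^2dy. \tag{A.8}$$

For vectors $\omega>0$ and $\gamma\ge0$, and $T$ in a given level, define

$$z(\omega,\gamma)=E\max\Big\{\sum_t\xi_{T,t}r_t-\sum_t\frac{r_t^2}{\omega_t}:\ r\in\mathcal D,\ r\le\gamma\Big\}.$$

This function is the same for all $T$ in the level, because the law of $(\xi_{T,t})_t$ is the same. It is nondecreasing in $(\omega,\gamma)$. It is also jointly concave, since $r^2/\omega$ is jointly convex and the constraints are convex in $(r,\gamma)$.

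Divide the penalty in $Z$ equally among the $q$ levels. By (A.5) and (A.8),

$$nEZ\le2+\sum_{\rm levels}\ \sum_Tz(32q\,\omega_T,c_T).$$

By Jensen's inequality, (A.6) and (A.7), the inner sum is at most $b^{-1}z(\lambda b,b^2)$. Here $\lambda=CL^2\ge1$ and both arguments are constant vectors. The substitution of $r/\lambda$ for $r$ shows that $z(\lambda b,b^2)\le\lambda z(b,b^2)$. Lemma A.3 gives $z(b,b^2)\le Cnb\Theta L^4$. Therefore

$$nEZ\le2+Cq\lambda\, n\Theta L^4\le Cn\Theta L^7.\qquad∎$$

**Proof of Theorem 2.1.** Let $F^*$ be the point of $\mathcal C$ nearest to $F$. Put $\delta=\|F^*-F\|$ and $D=\|\hat F-F\|$. Since $\hat F$ is a projection, $\langle\mathbb F-\hat F,F^*-\hat F\rangle\le0$, and so

$$D^2-D\delta\le\langle\hat F-F,\hat F-F^*\rangle\le\langle\mathbb F-F,\hat F-F\rangle+\langle\mathbb F-F,F-F^*\rangle .$$

Lemma A.1 with $G=\hat F$, and the definition of $Z$, give

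$$\tfrac12D^2\le D\delta+\tfrac1{16}\|\hat F-F^*\|^2+Z+Y,$$

where $Y=\nu(Q_{F^*}-Q_F)+\langle\mathbb F-F,F-F^*\rangle$ has mean zero. Now use $D\delta\le D^2/8+2\delta^2$ and $\|\hat F-F^*\|^2\le2D^2+2\delta^2$. It follows that $ED^2\le\frac{17}2\delta^2+4EZ$, and Lemma A.4 completes the proof. ∎

The lower bounds rest on the following construction.

**Lemma A.5.** *Let $\varphi$ attain $w(J,N)>0$. There are functions $z_\sigma:P\to\{0,1\}$, indexed by $\sigma\in\{0,1\}^h$ for some $h$, and a set $W$ of at least $w(J,N)/(4L)$ points, such that:*

(i) *each $z_\sigma$ is isotonic on every level set of $\varphi$;*

(ii) *changing one coordinate of $\sigma$ changes $z_\sigma$ at no more than $N$ points;*

(iii) *each $t\in W$ has an index $i$ such that, for at least a quarter of the values of the other coordinates, $z_\sigma(t)=\sigma_i$ for both values of $\sigma_i$.*

**Proof.** The sets $B_\varphi(t)$ of size at most $N$ cover at least $w(J,N)$ points. Select them one at a time, always taking one that covers the most new points, until nothing new can be covered. The gains are nonincreasing and fall into at most $2L$ ranges of the form $[2^j,2^{j+1})$. The sets $B_1,\ldots,B_h$ selected in some one range therefore gain at least $w(J,N)/(2L)$ points in all.

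Let $W'$ be the set of these points, and let $B_0$ be the union of the sets selected earlier. The greedy rule gives $|B_i\setminus B_0|<2^{j+1}$ for every $i\ge1$, while $|W'|\ge h2^j$. So $\sum_i|B_i\setminus B_0|\le2|W'|$. At least half of the points of $W'$ thus lie in at most three of $B_1,\ldots,B_h$. Let $W$ consist of these points.

Let $z_\sigma$ be the indicator of $B_0\cup\bigcup_{i:\sigma_i=1}B_i$. Properties (i) and (ii) follow from the definition of the sets $B_\varphi(t)$. For (iii), choose $B_i$ containing $t$, and set to zero the coordinates of the at most two other sets that contain $t$. ∎

The usual two-point bound will also be needed. Suppose that two laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. If their parameters $\theta_0$ and $\theta_1$ lie in a Hilbert space, then every estimator satisfies

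$$\tfrac12\big(E_0|\tilde\theta-\theta_0|^2+E_1|\tilde\theta-\theta_1|^2\big)\ge|\theta_0-\theta_1|^2/8. \tag{A.9}$$

**Proof of Theorem 2.2.** The upper bound is contained in Theorem 2.1. For the lower bound, let $J$, $N$ and $\varphi$ attain the maximum in (2.3), and write $\kappa=\kappa(J,N)$. Put

$$K=\lceil J/\sqrt\kappa\,\rceil,\qquad a=\tfrac1{160}\min\{J^{-1},\ K^{-2},\ (NK^3)^{-1/2}\}.$$

Then $K^2/J^2\ge1/\kappa$. Since $K\le2\max(1,J/\sqrt\kappa)$, also $K^2\le4\kappa$ and $NK\le2\kappa$. Hence

$$a^2K^2\ge c/\kappa. \tag{A.10}$$

Divide $[1/2,1]$ into $K$ equal intervals $I_1,\ldots,I_K$. The function $\beta(y)=\sin^2(2\pi Ky)$ and its derivative vanish at their endpoints. For $\sigma^1,\ldots,\sigma^K\in\{0,1\}^h$ define

$$F_t(y)=\begin{cases}(J-\varphi(t))/(2J),&0\le y<1/2,\\ y-a\,z_{\sigma^j}(t)\,\beta'(y),&y\in I_j.\end{cases}$$

Since $a|\beta''|\le8\pi^2aK^2\le1/2$, this is a distribution function, and its density on $(1/2,1)$ is at least $1/2$. The perturbation lowers $H_{F_t}$ on $I_j$ by $az_{\sigma^j}(t)\beta$, which lies in $[0,a]$.

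To see that $F\in\mathcal S$, let $t\preceq s$. Clearly $H_{F_t}\ge H_{F_s}$ on $[0,1/2]$. If $\varphi(t)=\varphi(s)$, the same holds on $[1/2,1]$ by Lemma A.5(i). If $\varphi(t)<\varphi(s)$, then $H_{F_t}-H_{F_s}\ge1/(4J)-a\ge0$ there.

Give all the coordinates $\sigma^j_i$ independent uniform priors. Changing one of them alters the laws of at most $N$ observations, and only on $I_j$. Bounding each divergence by the chi-squared divergence shows that the total Kullback–Leibler divergence is at most

$$2Na^2\int_{I_j}(\beta'')^2=32\pi^4Na^2K^3\le\tfrac12 .$$

Moreover $\int_{I_j}(\beta')^2=\pi^2K$. Fix $t\in W$ and $j$, and condition on all coordinates except the one given by Lemma A.5(iii). By (A.9), the Bayes risk for the loss $\int_{I_j}(\tilde F_t-F_t)^2$ is at least $\pi^2a^2K/32$. Summation over $j$ and $t\in W$, together with (A.10), gives

$$R_2\ge c\,\frac{|W|}n\,a^2K^2\ge c\,\frac{w(J,N)}{nL\kappa}=\frac{c\,\Theta}L.\qquad∎$$

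**Proof of Theorem 3.1.** The first inequality holds because the models are nested. For the second, put

$$\Theta_1=\max_{J,N}\frac{w(J,N)}{n\max(J^2,N)}\le1.$$

Take a maximizing $J$, $N$ and $\varphi$, and let $X_t$ be Bernoulli with mean

$$\frac14+\frac{\varphi(t)-1}{2J}+az_\sigma(t),\qquad a=\frac14\min(J^{-1},N^{-1/2}).$$

These means are isotonic and lie in $[1/4,3/4]$. Changing one coordinate of $\sigma$ gives a divergence of at most $16Na^2/3\le1/2$. As in the last proof,

$$R_1\ge ca^2|W|/n\ge c\,\Theta_1/L.$$

By Theorem 2.2 it now suffices to show that $\Theta\le(8\Theta_1)^{4/5}$.

First, for $1\le J'\le J$,

$$w(J'+1,N)\ge(J'/J)\,w(J,N). \tag{A.11}$$

To see this, keep the $J'$ layers of an optimal $\varphi$ that contribute most to $w(J,N)$. Merge every other layer into the next kept layer above it, and merge any that remain into one top layer. The sets $B_\varphi(t)$ are unchanged for $t$ in the kept layers, which proves (A.11).

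Fix any $J$ and $N$, and put $\eta=w(J,N)/n\le1$ and $\kappa=\kappa(J,N)$. If $J^2\le N$, then $\eta/\kappa\le\eta/N\le\Theta_1\le\Theta_1^{4/5}$. Otherwise (A.11) with $J'=\lfloor\sqrt N\rfloor$ gives $\Theta_1\ge\eta/(8J\sqrt N)$. Since $J\sqrt N=J^{1/2}(JN)^{1/2}\le\kappa^{5/4}$,

$$\eta/\kappa\le\eta^{4/5}/\kappa\le(8\Theta_1)^{4/5}.$$

This proves the second inequality.

For sharpness, consider the grid with $m=1$ and $d\ge2$. Let $\delta_n$ be the expected squared norm of the projection of a standard normal vector onto the cone of isotonic vectors. Han, Wang, Chatterjee and Samworth (2019) show that $\delta_n$ is at most $n^{1-2/d}$ times a power of $L$, apart from a constant. The case $d=2$ is due to Chatterjee, Guntuboyina and Sen (2018).

At each $y$, the antitonic regression of $(\mathbb F_t(y))_t$ takes values in $[0,1]$. Under first order dominance, the projection inequality bounds its average mean squared error by

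$$E\sup_f\frac1n\sum_t(\mathbb F_t(y)-F_t(y))f_t\le C(\delta_n/n)^{1/2}.$$

Here the supremum is over antitonic $f:P\to[0,1]$, and the last step is Gaussian symmetrization. So $R_1$ is at most of order $n^{-1/d}$ times a power of $L$. For $d=2$, Theorems 2.2 and 4.1 give $R_2\ge cn^{-2/5}/L$. This excludes every exponent above $4/5$. ∎

**Proof of Theorem 4.1.** An isotonic function is constant on ties, so $w(J,N)=0$ for $N<m$. Values $N>n$ do not affect (2.3).

For $m\le N\le n$ put $h=(N/m)^{1/d}\in[1,\ell]$ and $v=\lfloor h\rfloor(1,\ldots,1)$. If grid points $x$ and $x+v$ have the same value of $\varphi$, then $|B_\varphi(x)|\ge m(\lfloor h\rfloor+1)^d>N$. The grid splits into at most $dh\ell^{d-1}$ maximal progressions $x,x+v,x+2v,\ldots$, and each contains at most $J$ grid points with $|B_\varphi|\le N$. Thus

$$w(J,N)/n\le\min(1,\ dJh/\ell).$$

Both $\kappa(J,N)$ and $J/\kappa(J,N)$ are nondecreasing in $J$. So the ratio in (2.3) is at most $d/\kappa(\ell/h,mh^d)$.

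Conversely, for an integer $h\in[1,\ell]$ take $\varphi(x)=1+\sum_i\lfloor(x_i-1)/h\rfloor$. Its values are at most $2d\ell/h$, and each $B_\varphi(x)$ lies in one cube of side $h$. Hence $w(\lfloor2d\ell/h\rfloor,mh^d)=n$. Rounding $h$ down costs only a constant factor, and therefore

$$\Theta\asymp\max_{1\le h\le\ell}\ \min\{h/\ell,\ (m\ell h^{d-1})^{-2/3},\ (mh^d)^{-1}\}.$$

The first term increases with $h$ and the other two do not. At $h_0=(\ell/m^2)^{1/(2d+1)}$ the first two terms equal $n^{-2/(2d+1)}$, and the third is no smaller. The maximum is thus attained at $\max(h_0,1)$, where it has the stated value. ∎

**Proof of Theorem 4.2.** Let the first $k/2$ distributions put mass $1/2$ at each of $0$ and $1/2$, and let the others be degenerate at $1/4$. This family lies in $\mathcal S$. Put

$$H_p(y)=py_++(1-p)(y-\tfrac12)_+,\qquad H_*(y)=(y-\tfrac14)_+ .$$

If $\hat p_i$ is the proportion of zeros in sample $i$, the integrated empirical distribution functions are $H_{\hat p_i}$ for $i\le k/2$ and $H_*$ for $i>k/2$. For $0\le p<1/2$, $H_*>H_p$ on the interval $I(p)=(1/(4-4p),1/2)$, whose length is at least $(1/2-p)/2$.

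For $k=2$ and $\hat p_1<1/2$, the estimator of Rojo and El Barmi equals $1$ on $I(\hat p_1)$, where the true value is $1/2$. Its risk is at least $cE(1/2-\hat p_1)_+\ge cn^{-1/2}$.

For Henzi's estimator let $n\ge100$, $p=1/2-n^{-1/2}$ and $\epsilon=1/640$. Consider the event

$$\Big|\sum_{j\le i}(\hat p_j-p)\Big|\le\epsilon kn^{-1/2}\quad\text{for all }i\le k/2 .$$

By Donsker's theorem, applied to the first $n/2$ observations, its probability is bounded away from zero for $n\ge n_0$, uniformly in $k$.

Antitonic regression is given by the slopes of the least concave majorant of the cumulative sums. If every $\hat p_j$ were equal to $p$, the majorant at $y$ would be linear on $[0,k/2]$ with slope

$$h(y)=\max\{H_p(y),\ (H_p(y)+H_*(y))/2\}.$$

On the event above, the actual majorant differs from this one by at most $\epsilon kn^{-1/2}$. Its slope on $[i-1,i]$ lies between its chord slopes on $[i-1,k/2]$ and on $[0,i]$. For at least $k/4$ indices $i\le k/2$, both intervals have length at least $k/8$. For these indices the fitted function is uniformly within $16\epsilon n^{-1/2}$ of $h$. Since $h$ is convex, the same is true of the greatest convex minorant of the fitted function.

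On $I(p)$, which has length at least $n^{-1/2}/2$, the slope of $h$ is $(1+p)/2\ge0.7$. The estimate of $F_i$ therefore has average at least $0.7-64\epsilon=0.6$ on $I(p)$, where $F_i=1/2$. Its integrated squared error is at least $n^{-1/2}/200$. Averaging over $i$ and taking expectations completes the proof. ∎

**Proof of Theorem 5.1.** The constraint set is convex and weakly compact, and the criterion is weakly continuous. So a minimizer exists, and it satisfies

$$\int\|\hat F^a-F^a\|^2\mu(da)\le\int\langle\mathbb F^a-F^a,\hat F^a-F^a\rangle\,\mu(da).$$

For each $a$, the randomized probability integral transform gives independent uniform variables $U_t^a$ with $a\cdot X_t=(F_t^a)^{-1}(U_t^a)$ almost surely. By Lemma A.1, and Lemma A.4 with $F^*=F^a$, the integrand on the right is at most

$$\tfrac9{16}\|\hat F^a-F^a\|^2+Z^a,\qquad EZ^a\le C\Theta L^7 .$$

Rearranging and taking expectations gives the result. ∎
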